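# The Label Complexity of Unsupervised Data Sharing for Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward labels are expensive in offline reinforcement learning (RL), while reward-free transitions are plentiful. Existing guarantees for sharing such transitions contain a reward error that grows with the reward model and persists however much data is shared. We ask how many labels are needed when the shared data are used to choose and interpret them. We answer this for every MDP and every convex reward class closed under pointwise maximum and minimum. Such classes include arbitrary bounded rewards, Lipschitz rewards in any metric, and monotone rewards in any order.

The answer is the *value entropy* $H$, the description length of all policy value gaps to a given accuracy. Accurate relabeling needs about $H$ bits of feedback of any kind. Conversely, about $H/\varepsilon^2$ noisy pointwise labels suffice, up to subpolynomial factors in the count and the accuracy. These factors become logarithmic when the offline objective is fixed in advance. They are also logarithmic for bounded and Lipschitz rewards, where one batch of labels is enough. No bound depends on the number of states or actions except through $H$.

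## 1 Introduction

Unsupervised data sharing fills in the missing rewards of a large dataset and passes the result to an offline RL algorithm. Yu et al. (2022) fill them with zeros. Hu et al. (2023) propose Provable Data Sharing (PDS), which uses a pessimistic reward estimate. In a $d$-dimensional linear MDP with $N_0$ labels, their bound has a dynamics term, which vanishes as shared data accumulate, and a reward term of order $d/\sqrt{N_0}$, which does not.

The reward term therefore sets the limit of data sharing. It is also the term that extends least well. Rewards are seldom linear in known features, and fitting a Lipschitz or arbitrary reward on a large state space takes an enormous number of labels. Yet an offline algorithm needs only the averages of the reward under the occupancy measures of its policies. Reward-free data reveal which averages these are. This raises the question:

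*Once reward-free data have revealed the dynamics, how many reward labels are still needed?*

There is a simple lower bound. If the possible vectors of policy value gaps take $e^H$ distinguishable values, any protocol needs about $H$ bits of feedback. There is no evident reason why labels should attain this bound. A label concerns one state-action pair, most of what it reveals may be irrelevant to every policy, and each relevant bit may require a search. Indeed, linear rewards can need quadratically more labels than bits, and other convex classes exponentially more.

Our main contribution is that labels nearly attain the bound, in every MDP, whenever the reward class is a convex lattice (Theorem 4.2). For these classes, preferences, demonstrations and verbal feedback, counted in bits, can save little beyond the factor $1/\varepsilon^2$ due to averaging. For bounded and Lipschitz rewards, all labels can be requested at once (Theorem 4.3). With a finite shared dataset, the cost of learning the dynamics falls entirely on the reward-free data (Theorem 4.5). For example, a rank-$d$ MDP with unknown features and an arbitrary state reward needs $\tilde O(d/((1-\gamma)^2\varepsilon^2))$ labels.

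The proofs rest on a compression lemma: if a random member of the lattice has small variance at every point, then its policy values have a proportionally short description. At any time, the learner can thus either find an informative label or shorten the description of what remains to be learned.

## 2 Related Work

**Offline Data Sharing.** The analysis of Hu et al. (2023) has been extended to kernels (Lai et al., 2024), and Zhu et al. (2025) study a semi-pessimistic variant. These works take the labeled set as given and fit a reward model to it. We let the learner choose the labels, which is a stronger form of access.

**Reward Selection.** Chaudhari et al. (2025) formulate the problem of choosing which offline states to label and compare strategies empirically. Kong and Yang (2022) bound the number of reward queries by an eluder-type dimension of the reward class. For linear rewards, Maiti et al. (2026) characterize non-adaptive best-arm identification by a Gaussian width. On the unit ball, $\Omega(d^2/\varepsilon^2)$ samples are needed even adaptively.

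**Queries and Entropy.** Two classical results are the closest precedents. Linial and Saks (1985) identify an ideal of a finite poset with a number of exact queries proportional to the logarithm of the number of ideals. This is a Boolean lattice in which every coordinate must be recovered. Our class may contain arbitrarily many more bits than the $H$ that matter. When the occupancy measures span a $d$-dimensional space, Lewis weights (Talagrand, 1990; Cohen and Peng, 2015) give sampling schemes of size nearly linear in $d$. Theorem 4.3 replaces dimension by entropy.

**Techniques.** We use learning targets with small mutual information (Russo and Van Roy, 2022) and the minimax passage from Bayesian to worst-case guarantees (Bubeck et al., 2015). The compression lemma borrows superposition from the count-min sketch (Cormode and Muthukrishnan, 2005) and the direct-sum inequality from information complexity (Bar-Yossef et al., 2004). The final fit in Theorem 4.3 is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020).

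## 3 Preliminaries

### 3.1 MDPs and Performance Metric

We consider a discounted MDP with transition kernel $P$, discount $\gamma\in[0,1)$ and a known initial distribution. The set $\mathcal X=\mathcal S\times\mathcal A$ is finite but arbitrarily large. Let $\Pi$ be a finite set of stationary policies, such as all deterministic ones, and let $d^\pi\in\Delta(\mathcal X)$ be the normalized occupancy measure of $\pi$. The value of $\pi$ under reward $r$ is $V^\pi=\langle d^\pi,r\rangle/(1-\gamma)$.

We model the backbone offline algorithm as maximizing
$$J_{r,\Gamma}(\pi)=\langle d^\pi,r\rangle-\Gamma(\pi),$$
where $\Gamma:\Pi\to\mathbb R$ is a penalty for uncertainty or for leaving the data. We measure reward errors in the seminorm
$$\|g\|=\tfrac12\max_{\pi,\pi'\in\Pi}\langle d^\pi-d^{\pi'},g\rangle\le\|g\|_\infty .$$
It captures exactly what is needed to match the oracle that has the true rewards.

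**Lemma 3.1.** *We have $\|\hat r-r\|\le\varepsilon$ if and only if, for every $\Gamma$, every maximizer of $J_{\hat r,\Gamma}$ is $2\varepsilon$-optimal for $J_{r,\Gamma}$.*

*Proof.* If $\hat\pi$ maximizes $J_{\hat r,\Gamma}$, then $J_{r,\Gamma}(\pi)-J_{r,\Gamma}(\hat\pi)\le\langle d^\pi-d^{\hat\pi},r-\hat r\rangle\le2\|r-\hat r\|$. Conversely, take $\Gamma(\pi)=\langle d^\pi,\hat r\rangle$, for which every policy is a maximizer. ∎

### 3.2 Reward Lattices

We write $\vee$ and $\wedge$ for pointwise maximum and minimum.

**Definition 3.2 (Reward Lattice).** A *reward lattice* is a nonempty compact convex set $\mathcal R\subseteq[0,1]^{\mathcal X}$ closed under $\vee$ and $\wedge$. It is *symmetric* if $r\in\mathcal R$ implies $1-r\in\mathcal R$.

Any consistent family of constraints $a\,r(x)-b\,r(y)\le t$ with $a,b\ge0$ defines a reward lattice. Symmetric examples are all bounded rewards, rewards that depend only on the state or on an observation, and Lipschitz rewards in any metric. Monotonicity in a partial order and known pointwise bounds give asymmetric examples. These conditions can be combined freely.

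### 3.3 Unsupervised Data Sharing

The true reward $r$ belongs to a known reward lattice $\mathcal R$. A *label* at $x\in\mathcal X$ is a random variable in $[0,1]$ whose mean given the past is $r(x)$. By randomized rounding we assume that labels are Bernoulli. A *labeler* chooses points to label and returns $\hat r\in\mathcal R$. Until Section 4.3, the shared dataset is unlimited, so the occupancy measures are known.

**Definition 3.3 (Value Entropy).** $H(\eta)$ is the natural logarithm of the size of a smallest $\mathcal N\subseteq\mathcal R$ such that every $r\in\mathcal R$ has some $q(r)\in\mathcal N$ with $\|r-q(r)\|\le\eta$.

The value entropy is determined before any label is seen. Throughout, we fix $\eta\in(0,1/2]$, such a net $\mathcal N$ and map $q$, and set
$$E=\max\{1,H(\eta)\},\quad B=E/\eta^2,\quad L=\lceil\log_2B\rceil,\quad A=32L^2B,\quad \varepsilon_0=48L\eta .$$
The letter $c$ denotes absolute constants, $\delta\in(0,1/4]$ is a failure probability, and $I$ is mutual information in nats.

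## 4 Label-Efficient Unsupervised Data Sharing

A natural strategy is to label the point that is most informative about $q(r)$. Since $q(r)$ holds at most $E$ nats, informative points soon run out. The difficulty is that they can run out while policy values are still uncertain. The posterior may contain many rare alternatives, each affecting a different region. We show that in this case $q(r)$ can be replaced by a much shorter target.

### 4.1 Labeling by Repeated Compression

**Lemma 4.1 (Compression).** *Let $f$ be a finitely supported random element of $\mathcal R$, and let $b>0$ satisfy $\operatorname{Var}f(x)\le b$ for all $x$. There is a finitely supported random variable $W$, generated from $f$ and independent randomness, such that*
$$I(f;W)\le Ab,\qquad \mathbb E\big\|f-\mathbb E[f\mid W]\big\|\le\varepsilon_0 .$$

*Proof.* See Appendix B. ∎

The reason is that independent copies of $f$ rarely deviate from their mean at the same point. The maximum of many copies therefore retains most of the upward deviation of each. This maximum lies in $\mathcal R$, so it is described by $E$ nats, and each copy accounts for only a small share of them.

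Algorithm 1 alternates labeling with compression. It is stated for a prior on $r$, which the analysis removes.

> **Algorithm 1: Labeling by Repeated Compression**
>
> **Require:** a finitely supported prior on $r\in\mathcal R$ and a number of phases $m$.
>
> 1. Set $Z_1=q(r)$ and $k_j=E\,B^{-(j-1)/m}$ for $j\le m+1$. Let $\mathcal D$ denote the labels collected so far.
> 2. For $j=1,\dots,m$:
>    - Write $f=\mathbb E[r\mid Z_j,\mathcal D]$. While some $x$ has $\operatorname{Var}(f(x)\mid\mathcal D)>k_{j+1}/A$, label the first such $x$ and update $\mathcal D$ and $f$.
>    - Let $Z_{j+1}$ be the variable $W$ of Lemma 4.1 for the conditional law of $f$ given $\mathcal D$, with $b=k_{j+1}/A$.
> 3. **Return** $\hat r=\mathbb E[r\mid\mathcal D]$.

The algorithm never observes the targets $Z_j$. It uses only their joint law with $r$, which is determined by the prior and $\mathcal D$.

### 4.2 Theoretical Analysis

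**Theorem 4.2 (Label Complexity).** *The following hold for every MDP, policy class and reward lattice.*

*(a) Suppose a protocol receives at most $n$ bits of feedback of any kind, and for every $r\in\mathcal R$ achieves $\|\hat r-r\|\le\varepsilon$ with probability at least $3/4$. Then $n\ge H(2\varepsilon)-1$.*

*(b) For every integer $m\ge1$, there is a labeler that uses at most*
$$c\,mL^2\,(E/\eta^2)^{1+1/m}\log(1/\delta)$$
*labels and, for every $r\in\mathcal R$, achieves $\|\hat r-r\|\le c\,2^mL\eta$ with probability at least $1-\delta$.*

With $m=\lceil\sqrt L\rceil$, part (b) uses $B^{1+o(1)}$ labels and has error $\eta B^{o(1)}$. In two important cases the losses are only logarithmic.

**Theorem 4.3 (One Batch).** *If $\mathcal R$ is symmetric, there is a distribution $\mu$ on $\mathcal X$ with the following property. From labels at $c\,L^3(E/\eta^2)\log(1/\delta)$ independent draws from $\mu$, one can find $\hat r\in\mathcal R$ such that $\|\hat r-r\|\le cL^2\eta$ with probability at least $1-\delta$, for every $r\in\mathcal R$.*

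**Theorem 4.4 (Fixed Backbone).** *For every reward lattice and every given penalty $\Gamma$, at most $c\,L^3(E/\eta^2)\log^2(1/\delta)$ labels suffice to find $\hat\pi\in\Pi$ that is $cL^2\eta$-optimal for $J_{r,\Gamma}$ with probability at least $1-\delta$, for every $r\in\mathcal R$.*

*Proofs.* See Appendices A.1 and A.2. ∎

Appendix C shows that the factor $1/\eta^2$ cannot be improved in general, that neither closure property can be dropped, and that one batch can be exponentially worse without symmetry.

**How much do reward-free data save?** They reduce the cost of relabeling to the entropy of the part of $\mathcal R$ that policies can tell apart. For example, suppose that $P(s'\mid s,a)=\langle\phi(s,a),\psi(s')\rangle$ has rank $d$ and that $\mathcal R$ consists of all state rewards. Differences of state occupancies lie in the span of the $d$ coordinates of $\psi$. A volume argument gives
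$$H(\eta)\le d\log(3/\eta),\tag{1}$$
although $\mathcal R$ has dimension $|\mathcal S|$.

This saving requires using the transitions when fitting the reward. Appendix C gives MDPs with $H(\eta)\le\log(3/\eta)$ on which any labeler that ignores the transitions needs $\Omega(|\mathcal S|)$ labels. Zero filling, plain regression and the pointwise estimator of PDS all fit the reward without using the transitions.

### 4.3 Finite Shared Datasets

Now suppose that $P$ belongs to a known finite class $\mathcal P$. The shared dataset has $N$ independent reward-free transitions, with state-action pairs drawn from an unknown distribution $\nu$. Let $C(\pi)=\sum_x d^\pi(x)^2/\nu(x)$ be the coverage coefficient of $\pi$.

**Theorem 4.5.** *Let $\eta\le1/4$. There is a learner for which the following holds with probability at least $1-2\delta$. It uses at most $c\,L^3(E/\eta^2)\log^2(1/\delta)$ labels, where $E$ and $L$ refer to the true MDP, and its output satisfies*
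$$V^\pi-V^{\hat\pi}\le\frac{cL^2\eta}{1-\gamma}\qquad\text{for every }\pi\in\Pi\text{ such that }\ N\ge\frac{48\,C(\pi)\log(2|\mathcal P|/\delta)}{(1-\gamma)^2\eta^2}.$$

*Proof.* See Appendix A.3. ∎

By (1), a rank-$d$ MDP with unknown features and an arbitrary state reward is solved to accuracy $\varepsilon$ with
$$\tilde O\!\left(\frac{d}{(1-\gamma)^2\varepsilon^2}\right)\text{ labels}\qquad\text{and}\qquad\tilde O\!\left(\frac{C(\pi^*)\log|\mathcal P|}{(1-\gamma)^4\varepsilon^2}\right)\text{ reward-free transitions.}$$
Neither the model class nor the coverage coefficient enters the number of labels.

Theorem 4.5 may request labels outside the dataset. Some backbones, such as tabular or kernel-averaging methods, plan in an empirical MDP whose occupancies are distributions over the dataset itself. For these, take $\mathcal X$ to be the dataset. The restriction of a reward lattice is a reward lattice, so Theorems 4.2–4.4 apply with the value entropy of the empirical MDP. They then match the fully labeled backbone on its own objective while labeling only dataset points.

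## 5 Conclusion

For reward lattices, the number of labels needed to relabel shared data is governed in every MDP by the value entropy. Pointwise labels chosen with the help of reward-free data are nearly as useful as arbitrary bits of feedback.

The results have three limitations. The labelers are not computationally efficient. The lower bound concerns relabeling, and finding one good policy can be cheaper. Finally, the upper and lower bounds use the entropy at different scales, and we do not know whether the subpolynomial loss in Theorem 4.2(b) can be made logarithmic for asymmetric lattices.

## Appendix A. Proofs of the Theorems

Let $K=\{(d^\pi-d^{\pi'})/2:\pi,\pi'\in\Pi\}$. Then $\|g\|=\max_{p\in K}\langle p,g\rangle$, and $\|p\|_1\le1$ for all $p\in K$. We use the minimax theorem for bilinear functions on two convex sets, one of which is compact and finite-dimensional.

### A.1 Proofs of Theorems 4.2 and 4.4

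**Lower bound.** A maximal subset of $\mathcal R$ with pairwise distances greater than $2\varepsilon$ is a $2\varepsilon$-net, so it has $M\ge e^{H(2\varepsilon)}$ elements. Draw $r$ uniformly from it. Given its internal randomness, the protocol has at most $2^n$ possible outputs, and each is within $\varepsilon$ of at most one element. Hence $3/4\le2^n/M$, which proves Theorem 4.2(a).

For the upper bounds, fix a finitely supported prior and run Algorithm 1. Let $\mathcal D_j$ be the labels after phase $j$, with $\mathcal D_0$ empty.

**Number of labels.** Conditionally on any value of $\mathcal D_{j-1}$,
$$I(r;Z_j)\le k_j,\qquad 1\le j\le m+1.\tag{2}$$
For $j=1$ this holds because $Z_1\in\mathcal N$. For $j>1$ it follows from Lemma 4.1 and data processing.

Suppose that phase $j$ labels $x$ when the current labels are $\mathcal D$. Given $Z_j$ and $\mathcal D$, the new label is Bernoulli with mean $f(x)$. By Pinsker's inequality, its mutual information with $Z_j$ given this value of $\mathcal D$ is at least
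$$2\operatorname{Var}(f(x)\mid\mathcal D)>2k_{j+1}/A .$$
The labels of phase $j$ are independent of $Z_j$ given $(r,\mathcal D_{j-1})$. By (2), they carry at most $k_j$ nats about $Z_j$ in total. Apply the chain rule to the first $T$ steps of the phase and let $T\to\infty$. The expected length of the phase is at most $Ak_j/(2k_{j+1})$. The expected total number of labels is therefore at most
$$\bar n=16\,mL^2B^{1+1/m}.$$

**Relabeling error.** Define
$$f_j^-=\mathbb E[r\mid Z_j,\mathcal D_{j-1}],\qquad f_j^+=\mathbb E[r\mid Z_j,\mathcal D_j].$$
Both lie in $\mathcal R$ by convexity. Since $Z_{j+1}$ is generated from $(f_j^+,\mathcal D_j)$ and fresh randomness, $f_{j+1}^-=\mathbb E[f_j^+\mid Z_{j+1},\mathcal D_j]$. We claim that
$$\mathbb E\|r-f_1^-\|\le2\eta,\qquad\mathbb E\|f_j^+-f_{j+1}^-\|\le\varepsilon_0,\qquad\mathbb E\|f_{m+1}^--\hat r\|\le\eta.\tag{3}$$
The first bound holds because both $r$ and $f_1^-$ are within $\eta$ of $q(r)$. The second is Lemma 4.1. For the third, $\|f_{m+1}^--\hat r\|_\infty$ is at most the total variation distance between the laws of $r$ given $(Z_{m+1},\mathcal D_m)$ and given $\mathcal D_m$. By Pinsker's inequality and (2), its expectation is at most $\sqrt{k_{m+1}/2}\le\eta$.

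Next, $f_j^+-f_j^-=\mathbb E[r-f_j^-\mid Z_j,\mathcal D_j]$, so Jensen's inequality gives $\mathbb E\|r-f_j^+\|\le2\,\mathbb E\|r-f_j^-\|$. Thus $a_j=\mathbb E\|r-f_j^-\|$ satisfies $a_1\le\varepsilon_0$ and $a_{j+1}\le2a_j+\varepsilon_0$. It follows that
$$\mathbb E\|r-\hat r\|\le2^{m+1}\varepsilon_0.\tag{4}$$

**Error for a fixed backbone.** Fix $\pi_0\in\Pi$ and let
$$\Phi(g)=\max_{\pi\in\Pi}\{\langle d^\pi-d^{\pi_0},g\rangle-\Gamma(\pi)\}.$$
This function is convex and $2$-Lipschitz in $\|\cdot\|$. Since $f_j^-$ is a conditional expectation of $f_j^+$, we have $\mathbb E\Phi(f_j^-)\le\mathbb E\Phi(f_j^+)$. Let $\hat\pi$ maximize $J_{\hat r,\Gamma}$. Using $\hat r=\mathbb E[r\mid\mathcal D_m]$ and then telescoping with (3),
$$\mathbb E\Big[\max_\pi J_{r,\Gamma}(\pi)-J_{r,\Gamma}(\hat\pi)\Big]=\mathbb E\Phi(r)-\mathbb E\Phi(\hat r)\le2(m\varepsilon_0+3\eta).\tag{5}$$
For $m=L$, this is at most $cL^2\eta$, and $\bar n\le32L^3B$.

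**Removing the prior.** Stop Algorithm 1 after $n=\lceil8\bar n\rceil$ labels if it has not finished, and round its output to $\mathcal N$. Put $\bar\varepsilon=8(2^{m+1}\varepsilon_0+\eta)$. By (4) and Markov's inequality, the loss $\min\{1,\|\hat r-r\|/\bar\varepsilon\}$ has expectation at most $1/8+1/8$.

There are finitely many decision trees of depth at most $n$ with leaves in $\mathcal N$. We have shown that, for each finitely supported prior, one of them has expected loss at most $1/4$. By the minimax theorem, one distribution over trees has expected loss at most $1/4$ for every $r\in\mathcal R$. Its error is below $\bar\varepsilon$ with probability at least $3/4$.

Run this labeler $c\log(1/\delta)$ times. With probability at least $1-\delta$, more than half of the outputs are within $\bar\varepsilon$ of $r$. Return an output that is within $2\bar\varepsilon$ of more than half of the outputs. Its error is at most $3\bar\varepsilon$, which proves Theorem 4.2(b).

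For Theorem 4.4, apply the same minimax argument to (5), with $m=L$ and leaves in $\Pi$. Among $c\log(1/\delta)$ runs, one returns a $cL^2\eta$-optimal policy with probability at least $1-\delta/2$. Estimate $\langle d^\pi,r\rangle$ for each candidate from $c\,\eta^{-2}\log(1/\delta)$ labels drawn from $d^\pi$. With probability at least $1-\delta/2$, all estimates are accurate to $\eta$. Return the candidate with the largest estimated objective. ∎

### A.2 Proof of Theorem 4.3

Let $\mathcal G=\mathcal R-\frac12$, a symmetric convex set, and write $\|g\|_\mu^2=\mathbb E_{x\sim\mu}\,g(x)^2$.

**Choosing the distribution.** For $k>0$, let $\mathcal C_k$ be the set of finitely supported distributions on $\mathcal G$ that give every closed $\|\cdot\|$-ball of radius $2\varepsilon_0$ mass less than $e^{-2k}/4$. This set is convex. We claim that
$$\max_x\mathbb E_{g\sim\rho}\,g(x)^2>k/A\qquad\text{for all }\rho\in\mathcal C_k.\tag{6}$$

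Suppose not, and apply Lemma 4.1 to $f=\frac12+g$. We get $I(f;W)\le k$, and the event $\|f-\mathbb E[f\mid W]\|\le2\varepsilon_0$ has probability at least $1/2$. Let $\alpha$ be the probability of this event under the product of the laws of $f$ and $W$. Data processing gives $k\ge\frac12\log(1/\alpha)-\log2$, so $\alpha\ge e^{-2k}/4$. But $\alpha$ is an average of masses of balls, which contradicts $\rho\in\mathcal C_k$.

By (6) and the minimax theorem, there is $\mu_k\in\Delta(\mathcal X)$ with $\mathbb E_\rho\|g\|_{\mu_k}^2\ge k/A$ for all $\rho\in\mathcal C_k$. If $\mathcal C_k$ is empty, choose any $\mu_k$. For $0\le j<L$, define
$$\mu=\frac1L\sum_{i=0}^{L-1}\mu_{2^i},\qquad b_j=\frac{2^j}{2AL},\qquad\mathcal G_j=\{g\in\mathcal G:\|g\|_\mu^2\le b_j\}.$$
Every $g\in\mathcal G_j$ has $\|g\|_{\mu_{2^j}}^2<2^j/A$, so no distribution on $\mathcal G_j$ belongs to $\mathcal C_{2^j}$. Applying this to uniform distributions shows that a subset of $\mathcal G_j$ with pairwise distances greater than $4\varepsilon_0$ has at most $4\exp(2^{j+1})$ elements.

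**Reducing to finitely many linear tests.** Define sets $K_j\subseteq K$ as follows.

- For $1\le j<L$, take a maximal subset of $\mathcal G_j$ with pairwise distances greater than $4\varepsilon_0$. For each of its elements $g$, put one maximizer of $\langle p,g\rangle$ into $K_j$.
- Construct $K_L$ in the same way from $\mathcal N-\frac12$.
- Let $K_0=\{0\}$.

Then $|K_j|\le4\exp(2^{j+1})$ for all $j\le L$. With $h_j(g)=\max_{p\in K_j}\langle p,g\rangle$ and $\omega=60\varepsilon_0$,
$$\|g\|\le h_j(g)+\omega\quad(g\in\mathcal G_j,\ j<L),\qquad\|g\|\le h_L(g)+2\eta\quad(g\in\mathcal G).\tag{7}$$
For $j\ge1$ this follows from the net property. For $j=0$, thirty equally spaced points on the segment $[-g,g]$ cannot have spacing greater than $4\varepsilon_0$, because $4e^2<30$. Hence $\|g\|\le58\varepsilon_0$.

Fix $j<L$ and $p\in K_{j+1}$. Scaling $g$ into $\mathcal G_j$ and using (7) gives
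$$\langle p,g\rangle-h_j(g)-\omega\|g\|_\mu/\sqrt{b_j}\le\omega\qquad\text{for all }g\in\mathcal G .$$
The left side is the minimum of $\langle p-a,g\rangle-\mathbb E_\mu[vg]$ over $a\in\operatorname{conv}K_j$ and $\|v\|_\mu\le\omega/\sqrt{b_j}$. By the minimax theorem, a single pair $(a,v)$ makes this expression at most $\omega$ for all $g\in\mathcal G$.

Let $\mathcal V_j$ contain one such $v$ for each $p\in K_{j+1}$. Then $h_{j+1}(g)\le h_j(g)+\omega+\max_{v\in\mathcal V_j}\mathbb E_\mu[vg]$. Summing over $j$,
$$\|g\|\le2\eta+L\omega+\sum_{j<L}\max_{v\in\mathcal V_j}\mathbb E_\mu[vg]\qquad\text{for all }g\in\mathcal G.\tag{8}$$

**Fitting the reward.** Let $x\sim\mu$ have label $y$. For $v\in\mathcal V_j$, the variable $v(x)y$ has mean $\mathbb E_\mu[vr]$ and variance at most $\omega^2/b_j$. Since $b_j\le1$, the median-of-means estimator is accurate to $\varepsilon_0$ with probability at least $1-\delta'$ from $c\,b_j^{-1}\log(1/\delta')$ samples.

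Take $\delta'=\delta2^{-j-1}/|\mathcal V_j|$, so that $\log(1/\delta')\le c\,2^j\log(1/\delta)$. One sample of size $cAL\log(1/\delta)$ then makes all estimates accurate with probability at least $1-\delta$.

Return any $\hat r\in\mathcal R$ that agrees with all the estimates to within $\varepsilon_0$. On the event above, $r$ is one such choice. The function $g=(\hat r-r)/2$ lies in $\mathcal G$ and satisfies $|\mathbb E_\mu[vg]|\le\varepsilon_0$ for every test $v$. By (8), $\|\hat r-r\|\le4\eta+122L\varepsilon_0\le cL^2\eta$. ∎

### A.3 Proof of Theorem 4.5

We use a likelihood confidence set, in the spirit of Uehara and Sun (2022). Let $\zeta=\log(2|\mathcal P|/\delta)$ and let $\hat P$ maximize the likelihood of the shared data. Let $\hat{\mathcal P}$ contain the models whose log-likelihood is within $\zeta$ of the maximum.

For $P'\in\mathcal P$, write $D(P')=\mathbb E_{x\sim\nu}\|P'(\cdot\mid x)-P(\cdot\mid x)\|_1^2$. The likelihood ratio of $P'$ to $P$ has mean at most $1$, and its square root has mean at most $e^{-ND(P')/8}$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
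$$P\in\hat{\mathcal P},\qquad D(P')\le12\zeta/N\quad\text{for all }P'\in\hat{\mathcal P}.$$
Condition on this event and define
$$\hat\Pi=\{\pi\in\Pi:\|d^\pi_{P'}-d^\pi_{\hat P}\|_1\le\eta\ \text{ for all }P'\in\hat{\mathcal P}\}.$$
For a policy $\pi$ as in the theorem and $P'\in\hat{\mathcal P}$, the simulation lemma and the Cauchy–Schwarz inequality give
$$\|d^\pi_{P'}-d^\pi\|_1\le\frac{\mathbb E_{x\sim d^\pi}\|P'(\cdot\mid x)-P(\cdot\mid x)\|_1}{1-\gamma}\le\frac{\sqrt{C(\pi)D(P')}}{1-\gamma}\le\frac\eta2 .$$
Hence $\pi\in\hat\Pi$. If $\hat\Pi$ is empty, there is no such policy and any output will do.

Because $P\in\hat{\mathcal P}$, the seminorm of $(\hat P,\hat\Pi)$ is at most $\|g\|+\eta\|g\|_\infty$. Its value entropy at scale $2\eta$ is therefore at most $H(\eta)$. Apply Theorem 4.4 to $(\hat P,\hat\Pi)$ at scale $2\eta$ with $\Gamma=0$. Passing from $\hat P$ back to $P$ adds at most $2\eta$ to the normalized suboptimality. ∎

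## Appendix B. Additional Lemmas and Proof of Lemma 4.1

All random variables here are finitely supported. We use three facts.

**(F1)** Let $u_1,\dots,u_s$ be i.i.d. in $\mathcal R$ and $Q=q(u_1\vee\dots\vee u_s)$. Then $I(u_1;Q)\le E/s$. Indeed, independence gives $\sum_iI(u_i;Q)\le I(u_1,\dots,u_s;Q)\le E$, and the terms are equal by symmetry.

**(F2)** If $W_1,\dots,W_\ell$ are independent given $f$, then $I(f;W_1,\dots,W_\ell)\le\sum_aI(f;W_a)$.

**(F3)** Let $f$ be a random element of $\mathcal R$ and $\beta\in[0,1)$. The quantile function $x\mapsto\min\{t:\mathbb P(f(x)>t)\le\beta\}$ belongs to $\mathcal R$. Indeed, it is the minimum, over events of probability at least $1-\beta$, of the maximum of $f$ on the event. In particular, pointwise order statistics of elements of $\mathcal R$ belong to $\mathcal R$.

We first show that very rare deviations are invisible to all policies at once. This replaces a union bound over $\mathcal X$ or $\Pi$.

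**Lemma B.1.** *Let $z\in\mathcal R$ be fixed. Let $u\ge z$ be a random element of $\mathcal R$ with $\mathbb P(u(x)\ne z(x))\le4^{-L}$ for all $x$. Then $\mathbb E\|u-z\|\le6\eta$.*

*Proof.* Let $s=\lceil B\rceil$, so that $s4^{-L}\le2/B\le\eta$. Take independent copies $u_1,\dots,u_s$ of $u$, and put $U=\bigvee_iu_i$ and $Q=q(U)$. Choose $p_1\in K$, as a function of $u_1$, with $\langle p_1,u_1-z\rangle=\|u_1-z\|$.

We have $U(x)\ne u_1(x)$ only if $u_i(x)\ne z(x)$ for some $i\ge2$. Given $u_1$, this has probability at most $\eta$. Since $\|p_1\|_1\le1$ and $\|Q-U\|\le\eta$,
$$\mathbb E\langle p_1,Q-z\rangle\ge\mathbb E\|u-z\|-2\eta .$$
Let $p'$ be a copy of $p_1$ independent of all the $u_i$. Since $\mathbb P(U(x)\ne z(x))\le\eta$ for every $x$,
$$\mathbb E\langle p',Q-z\rangle\le2\eta .$$
By (F1), $I(p_1;Q)\le E/s\le\eta^2$. The function $\langle p,Q-z\rangle$ takes values in $[-1,1]$, so by Pinsker's inequality the two expectations differ by at most $\sqrt2\,\eta$. ∎

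Next we compress deviations of a single size.

**Lemma B.2.** *Let $z\in\mathcal R$ be fixed, $\alpha\ge\eta$ and $\beta>0$. Let $f$ be a random element of $\mathcal R$ with $z\le f\le z+\alpha$ and $\mathbb P(f(x)\ne z(x))\le\beta$ for all $x$. There are a variable $W$, generated from $f$ and independent randomness, and a function $\hat f$ of $W$ such that*
$$I(f;W)\le4LB\alpha^2\beta,\qquad\mathbb E\|f-\hat f\|\le11\eta .$$

*Proof.* Put $\tau=\eta/\alpha\le1$. If $\beta>\tau$, take $W=\hat f=q(f)$. Then $I(f;W)\le E\le E\beta/\tau^2=B\alpha^2\beta$.

Otherwise, let
$$s=\lfloor\tau/\beta\rfloor\ge\frac{\tau}{2\beta},\qquad\ell=\lceil L/\tau\rceil\le\frac{2L}{\tau}.$$
For each $a\le\ell$, let $F^a$ be the maximum of $z$ and $s-1$ fresh independent copies of $f$, and put $U^a=f\vee F^a$. Define
$$W=(q(U^1),\dots,q(U^\ell)),\qquad\hat f=\frac1\ell\sum_aq(U^a).$$
By (F1) and (F2), $I(f;W)\le\ell E/s\le4LB\alpha^2\beta$.

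Let $U^{(1)}\ge\dots\ge U^{(\ell)}$ be the pointwise order statistics of the $U^a$. They belong to $\mathcal R$ by (F3), lie between $f$ and $f+\alpha$, and have the same sum as the $U^a$. Hence
$$\|\hat f-f\|\le\eta+\frac1\ell\sum_{k=1}^{\ell}\|U^{(k)}-f\|.$$
The terms with $k\le4\tau\ell$ contribute at most $4\tau\alpha=4\eta$.

Now let $k>4\tau\ell$. If $U^{(k)}(x)\ne f(x)$, then $F^a(x)\ne z(x)$ for at least $k$ indices $a$. These events have probability at most $\tau$ and are independent of each other and of $f$. Therefore
$$\mathbb P\big(U^{(k)}(x)\ne f(x)\mid f\big)\le\binom\ell k\tau^k\le\Big(\frac{e\tau\ell}k\Big)^k\le\Big(\frac e4\Big)^{4L}\le4^{-L}.$$
Apply Lemma B.1 conditionally on $f$, with $f$ in the role of $z$. It gives $\mathbb E\|U^{(k)}-f\|\le6\eta$. The total error is at most $\eta+4\eta+6\eta$. ∎

**Proof of Lemma 4.1.** If $b\ge\eta^2$, take $W=q(f)$, which has information at most $E\le Ab$ and error at most $2\eta$. So assume $b<\eta^2$.

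Let $\bar f=\mathbb Ef\in\mathcal R$ and $J=\lceil\log_2(1/\eta)\rceil\le L$. Put $\alpha_j=2^j\eta$ and $\beta_j=b/\alpha_j^2<1$. For $0\le j<J$, define
$$z_j(x)=\bar f(x)\vee\min\{t:\mathbb P(f(x)>t)\le\beta_j\},$$
and let $z_J$ be the pointwise maximum of the support of $f$. By (F3), all these functions belong to $\mathcal R$. By Chebyshev's inequality and $\alpha_J\ge1$,
$$\bar f\le z_0\le\dots\le z_J,\qquad z_j\le\bar f+\alpha_j .$$

Cut $f$ into the layers $f_j=(f\vee z_j)\wedge z_{j+1}\in\mathcal R$ for $j<J$. Then
$$(f-\bar f)_+=\big[(f\vee\bar f)\wedge z_0-\bar f\big]+\sum_{j<J}(f_j-z_j),$$
and the bracket has sup norm at most $\eta$. Each layer satisfies $z_j\le f_j\le z_j+\alpha_{j+1}$ and $\mathbb P(f_j(x)\ne z_j(x))\le\beta_j$. Since $\alpha_{j+1}^2\beta_j=4b$, Lemma B.2 describes $f_j$ with information at most $16LBb$ and expected error at most $11\eta$.

Treat $(\bar f-f)_+$ in the same way, using $1-f$ in the lattice $1-\mathcal R$, which has the same value entropy. Generate all $2J$ descriptions independently given $f$, and let $W$ be their collection. By (F2),
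$$I(f;W)\le32JLBb\le Ab .$$
Combining $\bar f$ with the decoded layers gives a function $\hat f$ of $W$ with $\mathbb E\|f-\hat f\|\le2(1+11J)\eta\le24L\eta$. Finally, Jensen's inequality gives $\mathbb E\|\mathbb E[f\mid W]-\hat f\|\le\mathbb E\|f-\hat f\|$, so $\mathbb E\|f-\mathbb E[f\mid W]\|\le48L\eta$. ∎

## Appendix C. Discussion on the Label Complexity Bound

In all examples, $\gamma=1/2$ and rewards depend only on the state. In the first three, the initial state has reward zero and $M\ge2$ actions, and action $i$ leads to the absorbing state $i$. Then $\|g\|=(\max_ig(i)-\min_ig(i))/4$. Let $e_i$ be the indicator of state $i$.

**The factor $1/\varepsilon^2$ is needed.** Take $\mathcal R=[0,1]^M$, for which $H(\eta)\le M\log(3/\eta)$. For $\varepsilon\le1/36$, an $\varepsilon$-accurate labeler must distinguish the constant $\frac12$ from $\frac12+9\varepsilon e_i$ for every $i$. A label at $i$ contributes $O(\varepsilon^2)$ to the Kullback–Leibler divergence, and other labels contribute nothing. Each $i$ therefore needs $\Omega(1/\varepsilon^2)$ labels in expectation under the constant reward, for a total of $\Omega(M/\varepsilon^2)$.

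**Both closure properties are needed.** The class $\{r\ge0:\sum_ir(i)\le1\}$ is convex and closed under $\wedge$. Rounding down to multiples of $\eta$ gives $H(\eta)\le\eta^{-1}\log(M+1)$. A labeler with error below $1/8$ must distinguish $0$ from every $e_i$. With $n$ labels and $r=0$, some $i$ is labeled with probability at most $n/M$. Success with probability $3/4$ thus requires $n\ge M/2$. Replacing $r$ by $1-r$ gives the same gap for a class closed only under $\vee$.

**One batch can fail without symmetry.** Nondecreasing rewards on $\{1,\dots,M\}$ form a reward lattice with $H(\eta)\le\eta^{-1}\log(M+1)$. The rewards $\mathbf 1\{\cdot\ge i\}$ and $\mathbf 1\{\cdot>i\}$ differ only at $i$ and are at distance $1/4$. As above, one batch needs $M/2$ labels to achieve error below $1/8$.

**The reward fit must use the transitions.** Let the absorbing states be $\{1,\dots,M\}\times\{\pm1\}$, and let $\mathcal R$ contain all state rewards. For signs $\sigma_1,\dots,\sigma_M$, set $r(i,t)=(1+t\sigma_i)/2$. Action $a\in\{\pm1\}$ leads from the initial state to $(i,a\sigma_i)$, with $i$ uniform. There are only two state occupancies $d^\pm$, so $H(\eta)\le\log(3/\eta)$. Moreover,
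$$\langle d^+-d^-,r\rangle=\frac12,\qquad\langle d^+-d^-,\hat r\rangle=\frac1{2M}\sum_i\sigma_i\big(\hat r(i,1)-\hat r(i,-1)\big).$$

Draw the signs uniformly, and suppose the labeler sees $n$ labels and no transitions. Given these labels, the unqueried signs remain independent and uniform. The second quantity therefore has expected absolute value at most $(n+\sqrt M)/(2M)$. If $M\ge10^4$ and $n\le M/100$, Markov's inequality gives $\|\hat r-r\|\ge1/5$ with probability at least $9/10$. With the transitions known, Theorem 4.3 reaches any fixed accuracy with a number of labels independent of $M$.
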